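# The Bahadur-Kiefer theorem for compositions of empirical distribution and quantile functions

Claude

*Autonomous unpublished manuscript*

The empirical distribution and quantile functions of $d$ independent uniform samples of size $n$ are composed according to a fixed word in the free group. If the word lies in the $k$-th derived subgroup but not in the next one, the composition is almost surely at sup-distance $n^{-1+2^{-k-1}+o(1)}$ from the identity. Kiefer's ratio law is extended to every level $k\ge1$, up to constant factors in general and with the exact constant for $k=1$. For the double commutator of four samples, where $k=2$, the ratio tends to $2^{3/4}$ in probability, but the strong law fails: the almost sure limsup is $2.4567\ldots$. No strong approximations are used.

AMS 2020 subject classifications. 62G30, 60F15, 20F14.

Key words and phrases. Bahadur-Kiefer process, commutator, derived series, Fox derivative, strong law.

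Running head: Bahadur-Kiefer theorem for compositions.

Let $d\in\mathbb N$ and let $U_{i,j}$, $1\le i\le d$, $j\in\mathbb N$, be independent and uniformly distributed on $(0,1)$. The sample $U_{i,1},\dots,U_{i,n}$ has empirical distribution function and quantile function
$$F_{n,i}(t)=\tfrac1n\#\{j\le n:U_{i,j}\le t\},\qquad Q_{n,i}(t)=\inf\{s\ge0:F_{n,i}(s)\ge t\},\qquad 0\le t\le1 .$$
With $I$ the identity on $[0,1]$, put
$$\alpha_{n,i}=n^{1/2}(F_{n,i}-I),\qquad \alpha_n=(\alpha_{n,1},\dots,\alpha_{n,d}).$$
On $\mathbb R^d$ we use the norm $|a|=\sum_i|a_i|$, and $\|f\|=\sup_{0\le t\le1}|f(t)|$. For $d=1$, dropping the index $i$, the main Bahadur-Kiefer theorem reads
$$\lim_{n\to\infty}\frac{n^{3/4}}{(\log n)^{1/2}}\,\frac{\|F_n+Q_n-2I\|}{\|\alpha_n\|^{1/2}}=1\quad\text{a.s.}\tag{1}$$
The subject begins with Bahadur (1966), and convergence in probability in (1) is due to Kiefer (1970). The almost sure upper bound is in Shorack (1982) and the lower bound in Deheuvels and Mason (1990a). Einmahl (1994) gave an elementary proof of the lower bound, which starts from the composition $F_n\circ Q_n$ and conditions on a grid. Related two-sample results, including results for P-P and Q-Q plots, are in Beirlant and Deheuvels (1990) and Deheuvels and Mason (1990b). Deheuvels (2000) approximates the quantile process by iterated Kiefer processes, and the exponents that occur below already appear in his rates. A recent extension of Kiefer's theorem, to directional quantiles, is in Ahidar-Coutrix (2026).

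The maps $F_{n,i}$ and $Q_{n,i}$ can be composed at will. To first order, inversion changes the sign of the displacement from $I$, and composition adds displacements. Statement (1) gives the error in the first of these rules. This note asks for the error in every identity that follows from the two rules. How far are two empirical distribution functions from commuting? How close to $I$ can a composition come? Is there always a strong law like (1)? We are not aware of earlier work on these questions for general words.

Let $\Gamma$ be the free group on $x_1,\dots,x_d$. For a reduced word $g\in\Gamma$, let $g_n$ be the composition obtained by writing $F_{n,i}$ for $x_i$ and $Q_{n,i}$ for $x_i^{-1}$. The rightmost letter acts first, and $1_n=I$. Let $e(g)\in\mathbb Z^d$ be the vector of exponent sums of $g$. For a finite formal sum $\rho=\sum_g\rho(g)g$ with real coefficients, put $\rho_n=\sum_g\rho(g)g_n$. Throughout, $\rho$ is fixed, $\rho\ne0$ and $\sum_g\rho(g)=0$. The Fox derivatives $D_i$ are the linear maps on formal sums given by
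$$D_i1=0,\qquad D_i(x_jg)=D_ig+1_{\{i=j\}}\,g,\qquad D_i(x_j^{-1}g)=D_ig-1_{\{i=j\}}\,x_j^{-1}g .\tag{2}$$
For a normal subgroup $N$, write $N^{(0)}=N$ and $N^{(j+1)}=[N^{(j)},N^{(j)}]$ for its derived series. A formal sum *vanishes modulo* $N$ if its coefficients add up to zero on each coset of $N$.

The *depth* of $\rho$ is the least $k\ge0$ such that some $D_i\rho$ does not vanish modulo $\Gamma^{(k)}$. It is finite, because $\rho=\sum_i(x_i-1)D_i\rho$ and $\bigcap_k\Gamma^{(k)}=\{1\}$ (Lyndon and Schupp (1977, Chapter I)). For $\rho$ of depth $k\ge1$ and $a\in\mathbb R^d$, define
$$N_a=\{g\in\Gamma:\langle a,e(g)\rangle=0\},\qquad Z=\{a:\text{all }D_i\rho\text{ vanish modulo }N_a^{(k-1)}\}.$$

THEOREM 1. *Let $\rho$ have depth $k\ge1$. Then $Z$ is a non-empty finite union of proper linear subspaces of $\mathbb R^d$, and the liminf and the limsup of*
$$\frac{n^{1-2^{-k-1}}}{(\log n)^{1-2^{-k}}}\,\frac{\|\rho_n\|}{\|\operatorname{dist}(\alpha_n,Z)\|^{2^{-k}}}\tag{3}$$
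*are almost surely equal to constants in $(0,\infty)$.*

By Fact 6 below, $w-1$ has depth $k$ exactly when $w\in\Gamma^{(k)}\setminus\Gamma^{(k+1)}$. For such a word we obtain
$$\|w_n-I\|=n^{-1+2^{-k-1}+o(1)}\quad\text{a.s.}\tag{4}$$
Iterated commutators are a familiar way of producing smooth maps or matrices close to the identity; see Ghys (1993) and Elkasapy and Thom (2015). In the smooth case every further bracket gains an order. Here, with $[g,g']=g^{-1}g'^{-1}gg'$, the words $[x_1,x_2]$, $[[x_1,x_2],x_2]$, $[[[x_1,x_2],x_2],x_2],\dots$ all have order $n^{-3/4+o(1)}$. Only the derived series counts.

At depth one the full strength of (1) is retained. Put
$$\phi_{i,a}(y)=\sum_gD_i\rho(g)\,1_{\{y\le\langle a,e(g)\rangle\}},\qquad \sigma^2(a)=\sum_{i=1}^d\int_{\mathbb R}\phi_{i,a}(y)^2\,dy .$$

THEOREM 2. *If $\rho$ has depth one, then*
$$\lim_{n\to\infty}\frac{n^{3/4}}{(\log n)^{1/2}}\,\frac{\|\rho_n\|}{\|\sigma(\alpha_n)\|}=1\quad\text{a.s.}\tag{5}$$

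Here are some examples. The first is (1), and the next two are the remainders of the P-P and Q-Q plots studied in the papers cited above.
$$\begin{array}{ll}
\rho&\sigma^2(a)\\ \hline
x_1+x_1^{-1}-2&|a_1|\\
x_1x_2^{-1}-1-x_1+x_2&2|a_2|\\
x_2^{-1}x_1-1-x_1+x_2&|a_1-a_2|\\
x_1x_2-x_2x_1&|a_1|+|a_2|\\
x_1^p-1-p(x_1-1),\ \ p\in\mathbb Z\setminus\{0,1\}\qquad&|p(p-1)(2p-1)|\,|a_1|/6
\end{array}$$

At depth two the strong law can fail, even though the weak law and the almost sure lower bound hold.

THEOREM 3. *Let $d=4$, $u=[x_1,x_2]$, $v=[x_3,x_4]$ and*
$$T_n=\frac{n^{7/8}}{(\log n)^{3/4}}\,\frac{\|u_n\circ v_n-v_n\circ u_n\|}{\|\alpha_n\|^{1/4}} .$$
*Then*
$$T_n\to2^{3/4}\ \text{ in probability},\qquad \liminf_{n\to\infty}T_n=2^{3/4}\quad\text{a.s.},\tag{6}$$
*whereas*
$$\limsup_{n\to\infty}T_n=c^*:=\frac{5+\sqrt{37}}6\Big(\frac{16+2\sqrt{37}}9\Big)^{1/4}=2.4567\ldots\quad\text{a.s.}\tag{7}$$

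The excess in (7) comes from the recurrence of a planar random walk, which occasionally brings distant large increments into alignment. We do not determine the constants of Theorem 1 for general $\rho$ of depth $k\ge2$.

From now on $A_i=F_{n,i}-I$, extended by zero outside $[0,1]$, and $A=(A_1,\dots,A_d)$. A superscript $[m]$ means that the sample size is $m$ instead of $n$. For $J=(s,t]$ we write $A_i(J)=A_i(t)-A_i(s)$ and $|J|=t-s$. Put
$$\lambda=(\log n)/n,\qquad \psi(\delta)=(\delta\lambda)^{1/2}+\lambda .$$
The letter $K$ denotes non-random constants depending at most on $d$ and $\rho$. All $O$ and $o$ terms are uniform in $t$. We need the following facts.

FACT 1 (easy). Almost surely $\|F_{n,i}\circ Q_{n,i}-I\|\le1/n$, so that $Q_{n,i}=I-A_i\circ Q_{n,i}+O(1/n)$.

FACT 2 (Bernstein's inequality; Kolmogorov (1929)). Let $\Sigma$ be a sum of independent centered variables bounded by $M$, and let $s^2$ be its variance. For $y>0$,
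$$P(|\Sigma|\ge y)\le2\exp\big(-y^2/(2s^2+2My/3)\big).$$
For $\varepsilon>0$ we have $P(\Sigma>y)\ge\exp(-(1+\varepsilon)y^2/(2s^2))$, provided $y/s$ and $s^2/(My)$ exceed a constant depending only on $\varepsilon$.

FACT 3 (cf. Stute (1982)). Almost surely, for large $n$, all intervals $J$, all $i$ and all $n\le m\le2n$,
$$|A_i(J)|\le K\psi(|J|),\tag{8}$$
$$|A_i^{[m]}(J)-A_i(J)|\le K\psi\big(|J|(m-n)/n\big).\tag{9}$$
For intervals with endpoints in $n^{-1}\mathbb Z$, this is Bernstein's inequality for the observations $1,\dots,n$ and $n+1,\dots,m$, together with the Borel-Cantelli lemma. Other intervals are squeezed between two of these.

FACT 4 (Stirling's formula). (a) Fix $z\in\mathbb R$ and $\varepsilon,\eta>0$. A Poisson variable with mean $\mu\ge n^\eta$ lies within $\varepsilon(\mu\log n)^{1/2}$ of $\mu+z(\mu\log n)^{1/2}$ with probability at least $n^{-z^2/2-o(1)}$, uniformly in $\mu$.

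(b) A binomial variable $B$ with variance $s^2$ satisfies $P(B=j)\le K/s$ for all integers $j$. If $s\ge K$ and $|j-EB|\le s$, then $P(B=j)\ge1/(Ks)$.

FACT 5 (Joag-Dev and Proschan (1983); cf. Mallows (1968)). Take finitely many independent multinomial vectors and multiply each vector by a sign. The resulting coordinates are negatively associated. In particular, if $\Sigma_1,\dots,\Sigma_q$ are sums over disjoint sets of these coordinates, then for all $c_1,\dots,c_q$
$$P(\Sigma_1\le c_1,\dots,\Sigma_q\le c_q)\le\prod_rP(\Sigma_r\le c_r).$$

FACT 6 (Magnus (1939), Fox (1953, Section 4)). Let $N$ be a normal subgroup of $\Gamma$. Two words $g,g'$ lie in the same coset of $N^{(1)}$ if and only if all $D_i(g-g')$ vanish modulo $N$. (Fox's convention is obtained from ours by reversing all words.)

We first record three consequences of Facts 1 and 3. Let $S$ consist of $1$ and all final segments of the reduced words occurring in $\rho$, including these words themselves. Let $\tau$ be a fixed formal sum supported on $S$ whose coefficients add up to zero. Then each $D_i\tau$ is supported on $S$. Adding the displacements letter by letter, we get from Fact 1 and (2)
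$$\tau_n(t)=\sum_i\sum_{g\in S}D_i\tau(g)\,A_i(g_n(t))+O(1/n).\tag{10}$$
Next, for $g\in S$ and $s,t\in[0,1]$,
$$|g_n(t)-g_n(s)-(t-s)|\le K\psi(|t-s|).\tag{11}$$
For $F_{n,i}$ this is (8). For $Q_{n,i}$, Fact 1 and (8) give the bound $K\psi(\delta)$ with $\delta=|Q_{n,i}(t)-Q_{n,i}(s)|$. This forces $\delta\le2|t-s|+K\lambda$, and (11) follows. The property is preserved under composition. Taking $s=0$ gives $\|g_n-I\|\le K\lambda^{1/2}$, and then (8) and (10) yield
$$g_n(t)=t+\langle A(t),e(g)\rangle+O(\lambda^{3/4}).\tag{12}$$

The lower bounds rest on two lemmas. The first is a finite-dimensional relative of the functional law of Deheuvels and Mason (1992). It is essential that the intervals in it may depend on the observations.

LEMMA 1. *There is an event of probability one on which the following holds. Let $\gamma,\eta>0$, $i_1,\dots,i_q\in\{1,\dots,d\}$ and $z_1^2+\dots+z_q^2<2\gamma$. Along any sequence of values of $n$, let numbers $L$ and intervals $J_1,\dots,J_q$ be given with*
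$$n^{-1+\eta}\le|J_r|\le Ln^{-\gamma+o(1)},\qquad J_r+[0,L]\subset[0,1].$$
*Suppose that intervals with the same index $i_r$ are disjoint. Then there are $s=s_n\in[0,L]$ such that $A_{i_r}(J_r+s)/(|J_r|\lambda)^{1/2}\to z_r$ for every $r$.*

PROOF. By (8) we may shrink the intervals so that their endpoints lie in $n^{-1}\mathbb Z$. Decreasing $\gamma$ and $\eta$ slightly and using a diagonal argument, it suffices to prove the following for fixed $q$, fixed $i_r$ and rational $\gamma,\eta,z_r$ and $\varepsilon>0$. Almost surely, for large $n$, every admissible system of such intervals, with $h=\max_r|J_r|$ and $L=hn^\gamma$, has a shift $s\in[0,L]$ for which all $q$ ratios are within $\varepsilon$ of the $z_r$.

There are at most $(n+1)^{2q}$ systems; fix one. Say that two shifts $s,s'\in h\mathbb Z\cap[0,L]$ conflict if some $J_r+s$ meets some $J_{r'}+s'$. A shift conflicts with at most $2q^2$ others, so we can select at least $n^\gamma/(2q^2+1)$ shifts without conflicts.

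Replace the samples by independent Poisson processes of intensity $n$. The counts in all the shifted intervals are then independent. By Fact 4(a), each shift succeeds with probability at least $n^{-\sum z_r^2/2-o(1)}$. Hence all shifts fail with probability at most $\exp(-n^\kappa)$, for some $\kappa>0$. Conditioning each process to have $n$ points multiplies this by at most $(3n^{1/2})^d$. The bound is summable over all systems and all $n$. $\square$

LEMMA 2. *On the event of Lemma 1 the following holds. Let $\mathcal B$ be a finite set of non-zero real $d\times q$ arrays and let $\eta>0$. Along any sequence of values of $n$, let $h,L,y_1,\dots,y_q$ satisfy*
$$n^{-1+\eta}\le h\le Ln^{-\eta},\qquad[y_r,y_r+L]\subset[0,1],\qquad\liminf|y_r-y_{r'}|/h>0\quad(r\ne r').$$
*Then there are $s=s_n\in[0,L]$ such that*
$$\liminf\ (h\lambda)^{-1/2}\Big|\sum_{i,r}\beta_{i,r}A_i(y_r+s)\Big|>0\quad\text{for all }\beta\in\mathcal B .$$

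PROOF. Let $M=\#\mathcal B$. Take $\varepsilon>0$ such that eventually $|y_r-y_{r'}|>M\varepsilon h$ for $r\ne r'$. Take an array $z$ with $M\sum z_{i,r}^2<2\eta$ and $\langle\beta,z\rangle\ne0$ for all $\beta\in\mathcal B$.

Apply Lemma 1, with $L/2$ for $L$, prescribing the value $z_{i,r}$ for sample $i$ on each interval $(y_r+(p-1)\varepsilon h,\,y_r+p\varepsilon h]$, $1\le p\le M$. Let $s$ be the resulting shift. At the $M+1$ shifts $s+p\varepsilon h$, $0\le p\le M$, consecutive values of the sum belonging to $\beta$ differ by $(\langle\beta,z\rangle+o(1))(\varepsilon h\lambda)^{1/2}$. So at most one of these values has modulus below $\frac13|\langle\beta,z\rangle|(\varepsilon h\lambda)^{1/2}$. Some $p$ therefore serves all $M$ arrays. $\square$

Except when probabilities are computed, we now argue for large $n$ and a fixed outcome for which Facts 1 and 3 and Lemma 1 hold. Let $V$ be the set of non-zero vectors $e(g)-e(g')$ with $g,g'\in S$. Apply Lemma 2 with $q=1$, $y_1=0$, $L=1$, $h=n^{-\eta}$ and $\eta$ arbitrarily small. Together with (8) this gives
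$$\sup_t\,\min_{\nu\in V}|\langle A(t),\nu\rangle|=n^{-1/2+o(1)}.\tag{13}$$
Since $A(0)=A(1)=0$, (8) also shows that $|A(t)|=n^{-1/2+o(1)}$ implies $t(1-t)=n^{o(1)}$. This keeps all intervals inside $[0,1]$ in the applications of the lemmas below.

PROOF OF THEOREM 1. Let $\mathcal P_j(a)$ be the partition of $S$ by the cosets of $N_a^{(j)}$, and write $\tau(C)=\sum_{g\in C}\tau(g)$. By Fact 6, for $j\ge1$,
$$g,g'\text{ share a class of }\mathcal P_j(a)\iff D_i(g-g')(C)=0\ \text{ for all }i\text{ and all }C\in\mathcal P_{j-1}(a).\tag{14}$$
Likewise, $a\in Z$ if and only if $D_i\rho(C)=0$ for all $i$ and all $C\in\mathcal P_{k-1}(a)$.

The partition $\mathcal P_0(a)$ is determined by $V(a)=\{\nu\in V:\langle a,\nu\rangle=0\}$. If $V(b)\supset V(a)$, then by (14) and induction each $\mathcal P_j(b)$ is at least as coarse as $\mathcal P_j(a)$. Hence $a\in Z$ implies $V(a)^\perp\subset Z$, and $Z$ is a finite union of subspaces. Since $N_0=\Gamma$, we have $0\in Z$. If $a$ has rationally independent coordinates, then $N_a=\Gamma^{(1)}$ and so $a\notin Z$. Thus the subspaces are proper, and $Z\subset\bigcup_{\nu\in V}\nu^\perp$.

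Put $h_0=\|\operatorname{dist}(A,Z)\|$ and $h_j=(h_{j-1}\lambda)^{1/2}$. By (8) and (13), $h_j=n^{-1+2^{-j-1}+o(1)}$. The expression in (3) equals $\|\rho_n\|/h_k$. Its liminf and limsup are almost surely constant by the Hewitt-Savage law.

Suppose that $S$ is partitioned into classes $C$, and that $|g_n(t)-y_C|\le\delta$ for $g\in C$. Then (8) and (10) give
$$\tau_n(t)=\sum_{i,C}D_i\tau(C)\,A_i(y_C)+O(\psi(\delta)).\tag{15}$$

For the upper bound, fix $t$ and take $a\in Z$ with $|A(t)-a|\le h_0$. By (12), the points $g_n(t)$ belonging to one class of $\mathcal P_0(a)$ are within $Kh_0$ of each other. By (14), (15) and induction, those belonging to one class of $\mathcal P_j(a)$ are within $Kh_j$. Now (15), with $\tau=\rho$ and the partition $\mathcal P_{k-1}(a)$, gives $|\rho_n(t)|\le Kh_k$.

For the lower bound it suffices to find, in any subsequence, a further one along which $\liminf\|\rho_n\|/h_k>0$. Choose $t_0$ with $\operatorname{dist}(A(t_0),Z)\ge h_0/2$. Pass to a subsequence along which $\langle A(t_0),\nu\rangle/h_0$ converges in $[-\infty,\infty]$ for every $\nu\in V$. Let $V_0$ be the set of $\nu$ for which the limit is zero.

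Every $\nu\in V$ in the span of $V_0$ belongs to $V_0$, so there is a vector $a$ with $V(a)=V_0$. Since $\operatorname{dist}(A(t_0),V_0^\perp)=o(h_0)$, the subspace $V_0^\perp$ is not contained in $Z$. Hence $a\notin Z$.

We construct points $t_j$, $0\le j\le k$, with $0\le t_j-t_0\le n^{-1/4+o(1)}$ and the following property:

*$|g_n(t_j)-g_n'(t_j)|/h_j$ tends to zero if $g,g'$ share a class of $\mathcal P_j(a)$, and has a positive liminf otherwise.*

For $j=0$ this follows from (12). Given $t_{j-1}$, choose a word $g$ in each $C\in\mathcal P_{j-1}(a)$ and put $y_C=g_n(t_{j-1})$. Let $L=h_{j-1}n^{2^{-j-1}}$. Then $L\le n^{-1/4+o(1)}$ and $\psi(L)=o(h_{j-1})$. By (11), $g_n(t_{j-1}+s)=y_C+s+o(h_{j-1})$ for all $g\in C$, uniformly in $s\in[0,L]$. So (15) gives
$$\tau_n(t_{j-1}+s)=\sum_{i,C}D_i\tau(C)\,A_i(y_C+s)+o(h_j).$$
Apply Lemma 2 with $h=h_{j-1}$, taking for $\mathcal B$ the non-zero arrays among the $(D_i\tau(C))$ with $\tau=\rho$ or $\tau=g-g'$, $g,g'\in S$. Put $t_j=t_{j-1}+s$. By (14), $t_j$ has the required property.

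At $j=k$ the array of $\rho$ is non-zero, because $a\notin Z$. Hence $\liminf|\rho_n(t_k)|/h_k>0$, which proves the theorem. This also gives (4) for $k\ge1$. For $k=0$, (4) follows from (8), (12) and (13). $\square$

PROOF OF (5). The $\phi_{i,a}$ are uniformly bounded step functions with compact support. The function $\sigma^2$ is Lipschitz and positively homogeneous of degree one. As the depth is exactly one, some $D_i\rho$ has a non-zero sum over a level set of $e$. The corresponding jump of $\phi_{i,a}$ shows that $\sigma^2(a)\ge\min_{\nu\in V}|\langle a,\nu\rangle|/K$.

In this proof put $h_0=\|\sigma^2(A)\|$ and $h_1=(h_0\lambda)^{1/2}$. By (8) and (13), $h_0=n^{-1/2+o(1)}$. We have to show that $\|\rho_n\|/h_1\to1$. For $b\in\mathbb R^d$ let
$$X(t,b)=\sum_{i,g}D_i\rho(g)\,A_i\big(t+\langle b,e(g)\rangle\big)=\sum_i\int\phi_{i,b}(y-t)\,dA_i(y).$$
By (8), (10) and (12),
$$\rho_n(t')=X(t,b)+O\big(\psi(\delta)+\lambda^{7/8}\big)\quad\text{if }|t-t'|+|b-A(t')|\le\delta.\tag{16}$$

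We prove the lower bound in a local form. Let $0<\gamma<\frac12$ and $0<\theta<(2\gamma)^{1/2}$. Then for any points $t=t_n$ with $\sigma^2(A(t))\sim h_0$,
$$\sup_{0\le s\le n^{-1/2+\gamma}}\rho_n(t+s)\ge(\theta-o(1))h_1 .\tag{17}$$
Put $b=A(t)$. Splitting the $\phi_{i,b}$ into their steps, write
$$X(t+s,b)=\sum_r\beta_rA_{i_r}(J_r+s),\qquad\sum_r\beta_r^2|J_r|=\sigma^2(b),\qquad|J_r|\le K\lambda^{1/2}.$$
Intervals shorter than $n^{-2/3}$ contribute $o(h_1)$ to the first sum and $o(h_0)$ to the second, so we discard them. Passing to subsequences, we may assume that the number of intervals and the $i_r$ are constant, and that $\theta\beta_r(|J_r|/h_0)^{1/2}\to z_r$. Then $\sum z_r^2=\theta^2$.

Lemma 1 provides $s\le n^{-1/2+\gamma}$ with $X(t+s,b)/h_1\to\sum z_r^2/\theta=\theta$. By (8), $|A(t+s)-b|=o(h_0)$, so (16) gives (17). Letting $\gamma\uparrow\frac12$ and $\theta\uparrow1$, we obtain $\liminf\|\rho_n\|/h_1\ge1$.

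For the upper bound let $0<\eta<\frac1{10}$ and $\ell=1/\lceil n^{1/2+\eta}\rceil$. Consider the pairs $(t,b)$ with all coordinates in $\ell\mathbb Z$, $0\le t\le1$ and $|b|\le n^{-1/2}\log n$. There are $n^{1/2+(d+1)\eta+o(1)}$ of them. For $\theta\ge0$, call a pair *$\theta$-high* if
$$|X(t,b)|\ge\theta\big((\sigma^2(b)+\ell)\lambda\big)^{1/2}.$$
The variable $nX(t,b)$ is a sum of independent, centered, bounded variables, and its variance is at most $n\sigma^2(b)$. By Fact 2,
$$E\,\#\{\theta\text{-high pairs}\}\le n^{(1-\theta^2)/2+(d+1)\eta+o(1)}.\tag{18}$$
Let $\theta>1$. For small $\eta$ and a large integer $p$, the bound is summable along $n=j^p$. So almost surely there are eventually no $\theta$-high pairs along this sequence. Every $(t',A(t'))$ is within $K\ell$ of a pair $(t,b)$, and for this pair $\sigma^2(b)+\ell\le(1+o(1))h_0$. Hence (16) gives $\|\rho_n\|\le(\theta+o(1))h_1$ along the sequence.

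To fill the gaps, fix $\kappa\in(0,1)$. Uniformly in $n\le m\le n+n^{1-\kappa}$,
$$\|A^{[m]}-A\|\le n^{-(1+\kappa)/2+o(1)},\qquad h_0^{[m]}\sim h_0,\qquad\|\rho_m-\rho_n\|=o(h_1).\tag{19}$$
The first two statements follow from (9). For the third, (16) at sample size $m$ gives $\rho_m(t)=X^{[m]}(t,A(t))+o(h_1)$. By (9), replacing $X^{[m]}$ by $X$ costs $O(\psi(\lambda^{1/2}n^{-\kappa}))=o(h_1)$. Taking $\kappa<1/p$ and then $\theta\downarrow1$ completes the proof. $\square$

PROOF OF (6) AND (7). Now $\rho=uv-vu$, $h_0=\|A\|$ and $h_j=(h_{j-1}\lambda)^{1/2}$, so that $T_n=\|\rho_n\|/h_2$. Put
$$\xi=u_n-I,\qquad\zeta=v_n-I,\qquad W=(|\xi|+|\zeta|)/h_1=\max_\pm|\xi\pm\zeta|/h_1 .$$
We have $D_1u=x_2-u$ and $D_2u=1-x_1u$, and similarly for $v$. So both sums $(u-1)\pm(v-1)$ have depth one, with $\sigma^2(a)=|a|$. Statements (5) and (16)–(19) apply to them; in particular $\|W\|\to1$.

*Reduction to eight increments.* By (8), (10) and Fact 1,
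$$\xi(t)=A_1(F_{n,2}(t))-A_1(u_n(t))+A_2(t)-A_2\big(F_{n,1}(u_n(t))\big)+O(\lambda),$$
and $F_{n,1}(u_n(t))=t+A_1(t)+\xi(t)+O(\lambda^{7/8})$. The same formulas hold for $\zeta$, with samples 3 and 4. Also
$$\rho_n(t)=\{\xi(t+\zeta(t))-\xi(t)\}-\{\zeta(t+\xi(t))-\zeta(t)\}.$$
Write $\Delta_i(y,\delta)=A_i(y+\delta)-A_i(y)$. With $b=A(t)$, $\xi=\xi(t)$ and $\zeta=\zeta(t)$, define
$$\begin{aligned}Y_0(t)&=-\Delta_1(t+\xi,\zeta)+\Delta_2(t,\zeta)+\Delta_3(t+\zeta,\xi)-\Delta_4(t,\xi),\\
Y_1(t)&=\Delta_1(t+b_2,\zeta)-\Delta_2(t+b_1+\xi,\zeta)-\Delta_3(t+b_4,\xi)+\Delta_4(t+b_3+\zeta,\xi).\end{aligned}\tag{20}$$
By (11), a shift of $t$ of size $O(\lambda^{3/4})$ shifts each argument in the formulas for $\xi$ and $\zeta$ by the same amount, up to $O(\lambda^{7/8})$. So (8) gives
$$\rho_n=Y_0+Y_1+O(\lambda^{15/16})=Y_0+Y_1+o(h_2),\qquad\|Y_0\|+\|Y_1\|\le Kh_2 .\tag{21}$$

We also need the dependence on the sample size. Fix $\kappa\in(0,1)$ and let $n\le m\le n+n^{1-\kappa}$. By (19), $\xi$ and $\zeta$ change by $o(h_1)$ between $n$ and $m$. By (9), increments over intervals of length $O(h_1)$ change by $o(h_2)$. Therefore
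$$Y_0^{[m]}(t),\ Y_1^{[m]}(t)\ \text{ are given, up to }o(h_2),\text{ by (20) at size }n\text{ with }b=A^{[m]}(t).\tag{22}$$
Thus $W$ and $Y_0/h_2$ change by $o(1)$. If $\kappa>\frac12$, so does $Y_1/h_2$, because then $\|A^{[m]}-A\|=o(h_1)$.

*Conditioning on a grid.* This device, and its combination with a multinomial inequality and Kolmogorov's bound, is taken from Einmahl (1994). Let $\eta$ and $\ell$ be as before, and divide $[0,1]$ into cells of length $\ell$. Let $\mathcal G$ be the $\sigma$-field that records the cell of each $U_{i,j}$, $j\le n$. Given $\mathcal G$, these observations are independent and uniform on their cells.

For a cell with left endpoint $\bar t$, let $b'$ be $A(\bar t)$ rounded to the nearest point of $\ell\mathbb Z^4$, and put
$$\bar\xi=\Delta_1(\bar t,b_2')-\Delta_2(\bar t,b_1'),\qquad\bar\zeta=\Delta_3(\bar t,b_4')-\Delta_4(\bar t,b_3').$$
These are the values $X(\bar t,b')$ for $u-1$ and $v-1$. Let
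$$\bar h_0=\max_{\bar t}|A(\bar t)|+3\ell,\qquad\bar h_j=(\bar h_{j-1}\lambda)^{1/2},\qquad\bar W=(|\bar\xi|+|\bar\zeta|)/\bar h_1 .$$
All these quantities are $\mathcal G$-measurable, and $\bar h_j\sim h_j$.

For $t$ in the cell, define $\bar Y_0(t)$ and $\bar Y_1(t)$ by (20), with $A(\bar t),\bar\xi,\bar\zeta$ in place of $b,\xi,\zeta$. By (8) and (16), these replacements are of size $o(h_1)$. Hence $\bar W=W(t)+o(1)$ and $\bar Y_j(t)=Y_j(t)+o(h_2)$.

Let $R_n\in\mathcal G$ be the event that (8) holds for all intervals with endpoints on the grid and that $\bar W\le2$ in all cells. Almost surely $R_n$ occurs for large $n$. On $R_n$ we have $\bar h_1\le K\lambda^{3/4}=o(\ell)$, and each cell contains $n\ell(1+O((\lambda/\ell)^{1/2}))$ points of each sample.

Fix $\beta_0,\beta_1\ge0$. In (20) each sample occurs twice, with opposite signs. So
$$\beta_0\bar Y_0(t)+\beta_1\bar Y_1(t)=\sum_{i=1}^4\int f_i\,dA_i,\qquad f_i=\pm(\beta_01_{J_i}-\beta_11_{J_i'}),$$
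where the intervals are $\mathcal G$-measurable, $|J_i|=|J_i'|$ and $\sum_i|J_i|=2\bar W\bar h_1$. On $R_n$ the conditional mean of this sum is $O(\bar h_1(\lambda/\ell)^{1/2})=o(\bar h_2)$. An overlap of $J_i$ and $J_i'$ can only decrease $\int f_i^2$, so
$$\operatorname{Var}\big(\beta_0\bar Y_0(t)+\beta_1\bar Y_1(t)\mid\mathcal G\big)\le(2+o(1))(\beta_0^2+\beta_1^2)\,\bar W\,\bar h_2^2/\log n .\tag{23}$$
There is asymptotic equality if, for each $i$, $J_i$ and $J_i'$ lie in two different cells.

*Upper bounds.* Consider the triples
$$\big(W(t),\ (\pm Y_0(t))^+/h_2,\ (\pm Y_1(t))^+/h_2\big),$$
with the same sign in both places. By (21) they eventually lie in a fixed cube. We look at their limit points $(\theta,y_0,y_1)$ as $n\to\infty$, where $t$ and the sign may depend on $n$. We claim that if $n$ runs through a non-random sequence with $\sum n^{-\gamma}<\infty$, then almost surely all limit points satisfy
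$$y_0^2+y_1^2\le2\theta\big(\tfrac32+2\gamma-\theta^2\big).\tag{24}$$

Mark $\lceil n^{1/4}\rceil$ equally spaced points in each cell. Their spacing is $o(h_1)$, so it suffices to treat the barred triples at marked points. Fix $\theta,y_0,y_1\ge0$ and $\varepsilon>0$. Consider the event that $R_n$ occurs and that, at some marked point and for some sign,
$$\theta\le\bar W\le\theta+\varepsilon,\qquad(\pm\bar Y_0)^+\ge y_0\bar h_2,\qquad(\pm\bar Y_1)^+\ge y_1\bar h_2 .$$
On $R_n$, $\bar W\ge\theta$ implies that $(\bar t,b')$ is $\theta$-high for one of $(u-1)\pm(v-1)$. So (18) bounds the expected number of such cells. The other two inequalities imply $|y_0\bar Y_0+y_1\bar Y_1|\ge(y_0^2+y_1^2)\bar h_2$. By (23) and Fact 2, applied given $\mathcal G$, the event has probability at most
$$n^{3/4+5\eta-\theta^2/2-(y_0^2+y_1^2)/(4(\theta+\varepsilon))+o(1)} .$$
This is eventually below $n^{-\gamma}$ if $y_0^2+y_1^2>2(\theta+\varepsilon)(\frac32+2\gamma+12\eta-\theta^2)$. Round the barred triples down to $\varepsilon\mathbb Z^3$, and apply the Borel-Cantelli lemma to the finitely many possible values. Letting $\varepsilon,\eta\downarrow0$ gives (24).

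Along a sequence that grows at least geometrically, we may let $\gamma\downarrow0$. Then
$$y_0+y_1\le2\big(\theta(\tfrac32-\theta^2)\big)^{1/2}\le2^{3/4}.$$
Every sequence has such a subsequence. By (21), $(T_n-2^{3/4})^+\to0$ in probability.

Next use (24) along $n=\lceil j^p\rceil$, $p>1$, with $\gamma\downarrow1/p$, and fill the gaps by (22) with $\kappa<1/p$. For $p<2$ we can take $\kappa>\frac12$, so all three coordinates change by $o(1)$ within a gap. The first two coordinates do so for every $p$. Letting $p\uparrow2$ and $p\to\infty$, we find that almost surely all limit points along the full sequence satisfy
$$y_0^2+y_1^2\le2\theta(\tfrac52-\theta^2),\qquad y_0^2\le2\theta(\tfrac32-\theta^2).$$
Write $y_j=(2\theta)^{1/2}z_j$. Then $\limsup T_n$ is at most the maximum of $(2\theta)^{1/2}(z_0+z_1)$ subject to
$$\theta^2+z_0^2+z_1^2\le\tfrac52,\qquad\theta^2+z_0^2\le\tfrac32 .$$
The logarithm of the objective is concave in $(\theta^2,z_0^2,z_1^2)$. Under the first constraint alone, the unique maximizer has $\theta^2=z_0^2=z_1^2=\frac56$, which violates the second. So at the maximum the second constraint is an equality, and then $z_1=1$.

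It remains to maximize $(1+z_0)(6-4z_0^2)^{1/4}$. The maximizer is the root $z_*=(\sqrt{37}-1)/6$ of $3z^2+z-3=0$. With $\theta_*=(\frac32-z_*^2)^{1/2}<1$, the maximum is $(2\theta_*)^{1/2}(1+z_*)=c^*$. Hence $\limsup T_n\le c^*$ a.s.

*The lower bound in (6).* Let $\beta\in\{0,1\}$, $0<\theta<1$ and $c>0$ satisfy $\theta^2+c^2/(2(1+\beta)\theta)<\frac32$. We claim that almost surely, for large $n$, there is a $t$ with
$$W(t)\ge\theta-o(1),\qquad Y_0(t)+\beta Y_1(t)\ge(c-o(1))h_2 .\tag{25}$$

Take $\eta$ small. Apply Lemma 2 at a point where $|A|\sim h_0$, with $q=1$, $L=n^{-\eta/4}$, $h=n^{-\eta/2}$ and the four unit vectors as arrays. By (8), this gives an interval $\Lambda$ of length $n^{-\eta}$ on which $|A|\sim h_0$ uniformly and $\min_i|A_i|\ge n^{-1/2-\eta/3}$.

Put $\gamma=\theta^2/2+\eta<\frac12$. By (17), used with a level between $\theta$ and $(2\gamma)^{1/2}$, every subinterval of $\Lambda$ of length $n^{-1/2+\gamma}$ meets a cell with $\bar W\ge\theta$. This holds for all subintervals at once, since the points $t_n$ in (17) are arbitrary.

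Cut $\Lambda$ into such subintervals and use every second one. It follows that, almost surely for large $n$, the following event $R_n'\in\mathcal G$ occurs. The event $R_n$ holds, and there are at least $n^{(1-\theta^2)/2-3\eta}$ cells with
$$\bar W\ge\theta,\qquad\min_i|A_i(\bar t)|\ge2\ell,$$
which are at distance at least $n^{-1/2+\eta}$ from each other and from $0$ and $1$.

Condition on $\mathcal G$, assume $R_n'$, and select such cells. As $t$ runs through a selected cell, each of the sixteen endpoints of the intervals $J_i,J_i'$ crosses the grid at most once. So there is a range of $t$ of length $\ell/17$ in which no crossing occurs. The eight intervals have length $o(\ell)$, so on this range each of them stays inside one cell. Choose $\lceil n^{1/4-2\eta}\rceil$ trial points in the range, more than $2\bar h_1$ apart.

Because $\min_i|A_i(\bar t)|\ge2\ell$, the intervals $J_i$ and $J_i'$ lie in different cells. All eight intervals are within $K\lambda^{1/2}$ of the selected cell, so different selected cells involve different cells. Thus, for each sample and each cell involved, the counts that occur belong to disjoint intervals and enter with a common sign. They are coordinates of one multinomial vector, and these vectors are independent. Hence Fact 5 applies to the values of $\bar Y_0+\beta\bar Y_1$ at all trial points.

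By Fact 2 and the case of equality in (23), each of these values exceeds $c\bar h_2$ with conditional probability at least $n^{-c^2/(4(1+\beta)\theta)-o(1)}$. The conditional probability that none does is at most
$$\exp\big(-n^{3/4-\theta^2/2-c^2/(4(1+\beta)\theta)-5\eta-o(1)}\big).$$
For small $\eta$ this is summable, which proves (25).

Take $\beta=1$, $\theta^2=\frac12$ and $c\uparrow2^{3/4}$. By (21), $\liminf T_n\ge2^{3/4}$ a.s. Together with the upper bound in probability, this proves (6).

*The lower bound in (7).* Fix a small $\varepsilon>0$ and let
$$G_n=\{\|\alpha_{n,1}\|\ge1,\ \|\alpha_{n,3}\|+\|\alpha_{n,4}\|\le\varepsilon^4\}.$$
By Donsker's theorem, $\liminf PG_n>0$. Consider the large $n$ for which $G_n$ occurs. By (5) for $v-1$, we have $\|\zeta\|\le(\varepsilon^2+o(1))h_1$. By (8), the first two terms of $Y_1$ are then at most $K\varepsilon h_2$ in modulus, whatever the value of $b$.

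By (25) with $\beta=0$ and $\theta=\theta_*$, there is a $t$ with
$$|\xi(t)|\ge(\theta_*-\varepsilon)h_1,\qquad Y_0(t)\ge\big((2\theta_*)^{1/2}z_*-\varepsilon\big)h_2 .$$
By (8) and (16), the first inequality implies $|A(t)|\ge h_0/K$. So $t(1-t)=n^{o(1)}$.

Apply Lemma 1 separately to the intervals in the last two terms of $Y_1$, with $L=n^{-1/2-\varepsilon}$, $\gamma=\frac14-\varepsilon$ and $z_1^2=\frac12-3\varepsilon$. It shows that each of these terms exceeds $((\theta_*/2)^{1/2}-K\varepsilon)h_2$ after a change of $b_4$, respectively $b_3$, by at most $L$. Hence there are $t,b_3^*,b_4^*$ such that
$$\begin{gathered}t(1-t)\ge n^{-\varepsilon/4},\qquad|b_i^*-A_i(t)|\le2n^{-1/2-\varepsilon}\quad(i=3,4),\\
Y_0(t)-\Delta_3(t+b_4^*,\xi)+\Delta_4(t+b_3^*+\zeta,\xi)\ge(c^*-K\varepsilon)h_2 .\end{gathered}\tag{26}$$
By (8) and (11), changes of size $1/n$ in these three numbers are immaterial. We may therefore take them rational, and choose them measurably.

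Let $E_n$ be the event that $G_n$ occurs and (26) has a rational solution. It depends only on the first $n$ observations of each sample. Almost surely $G_n\setminus E_n$ occurs only finitely often, so $\liminf PE_n>0$.

Condition on these observations and assume $E_n$. For $i=3,4$, let $B_i(j)$ be the number of $U_{i,n+1},\dots,U_{i,n+j}$ in $[0,t]$. Call an integer $j\in[n^{1-3\varepsilon/2},n^{1-\varepsilon}]$ a *hit* if
$$B_i(j)=\big\lfloor jt+(n+j)b_i^*-nA_i(t)\big\rfloor,\qquad i=3,4 .$$
At a hit, $|A_i^{[n+j]}(t)-b_i^*|\le1/n$ for $i=3,4$.

We use the usual second moment argument for planar random walks. Put $p=t(1-t)$. Since $|b_i^*|\le n^{-1/2}$, the prescribed value of $B_i(j)$ differs from its mean by $O(n^{1/2-\varepsilon})$. Its standard deviation is $(jp)^{1/2}\ge n^{1/2-7\varepsilon/8}$. By Fact 4(b) and the independence of the two samples, $j$ is a hit with probability at least $1/(Kjp)$. Given this, a later $j'$ is a hit with probability at most $K/((j'-j)p)$. The number $H$ of hits therefore satisfies
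$$EH\ge\frac{\varepsilon\log n}{Kp},\qquad EH^2\le\frac{K\log n}{p}\,EH,\qquad P(H>0)\ge\frac{(EH)^2}{EH^2}\ge\frac\varepsilon K .$$

So, with positive probability, there are infinitely many $n$ for which $E_n$ occurs and a hit $j$ exists. For these $n$, (21), (22) and (26) give $T_{n+j}\ge c^*-K\varepsilon-o(1)$. By the Hewitt-Savage law, $\limsup T_n$ is almost surely constant, so it is at least $c^*-K\varepsilon$. Letting $\varepsilon\downarrow0$ proves (7). $\square$
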